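\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{\it Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bK}{\mathbf{K}}
\begin{document}

\begin{center}
{\LARGE A sharp threshold on wavelet regularity for the rank-based linear estimator of a copula density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\\
We determine how rough the father wavelet may be in the rank-based linear estimation of a $d$-variate copula density of H\"older order $t$. The wavelets are compactly supported and reproduce polynomials of degree less than $t$. With known margins, any bounded wavelet of this kind gives the almost sure uniform rate $(\log n/n)^{t/(2t+d)}$. With ranks, we prove that bounded $p$-variation of the wavelet guarantees this rate if and only if $p\le 2+(d-1)/t$. For larger $p$, the best exponent that can be guaranteed is $t/(pt+1)$, however the resolution level is chosen. The loss comes from a deterministic resonance between the wavelet and the lattice of ranks at the sample sizes $(4^s-1)/3$. It also affects the standard biorthogonal spline wavelets of orders $(4,6)$, for instance when $d=t=2$. Averaging the kernel over the cells of the lattice removes it.\\

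\noindent\textbf{Keywords:} Copula density, Ranks, Wavelet methods, Almost sure uniform rates, Lower bounds.

\section{Introduction}

Let $(X_1,\ldots,X_d)$, $d\ge2$, be a random vector with continuous margins $F_1,\ldots,F_d$. Its copula density $c$, when it exists, is the density of $(F_1(X_1),\ldots,F_d(X_d))$ on $[0,1]^d$. The margins are rarely known, so $c$ is usually estimated by applying a density estimator to the normalized ranks. One then asks whether the result is as accurate as the oracle estimator, which uses the true margins.

For smooth wavelets, the answers in the literature are positive. Genest, Masiello and Tribouley \cite{gmt} treated the linear estimator under quadratic loss. Autin, Le Pennec and Tribouley \cite{aut} treated thresholding estimators built on a continuously differentiable wavelet. Seck and Mamane \cite{sm} considered almost sure convergence of the linear estimator in supremum norm, for a father wavelet with a bounded derivative. They concluded that ranks leave the minimax rate
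$$\varepsilon_n=(\log n/n)^{t/(2t+d)}$$
unchanged for densities of H\"older order $t$.

With direct observations, smoothness of the wavelet is unnecessary. Gin\'e and Nickl \cite{gn}, whose results are the model for \cite{sm}, require only vanishing moments and bounded $p$-variation for some finite $p$. The derivative enters \cite{sm} through the mean value theorem, in the treatment of the ranks. It is therefore natural to expect that a finer proof would remove it.

We show that it can be removed only up to a point: the rate $\varepsilon_n$ holds for all wavelets of bounded $p$-variation with enough vanishing moments if and only if
$$p\le p^*:=2+\frac{d-1}{t}.$$
For $p>p^*$ we construct an orthonormal wavelet, H\"older of order $1/p$, and a density for which the rank-based estimator loses a power of $n$. The loss occurs at every resolution level and for every sample whose size is a large element of
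$$\mathcal N=\{(4^s-1)/3:\ s\ge1\}=\{1,5,21,85,341,1365,\ldots\}.$$
Standard bases are not immune. Take the spline wavelets of orders $(4,6)$ of \cite{cdf}, with $d=t=2$ and the usual resolution level. For every copula density in the class, the oracle error is $O((\log n/n)^{1/3})$, whereas the rank-based error exceeds $n^{-0.295}$ for large $n\in\mathcal N$.

The reason is that the margins of the rank-based estimator are Riemann sums of the father wavelet, and these can converge slowly. Two older ideas are close to this. The centering of rank statistics with irregular scores was studied by Hoeffding \cite{hoe}. The role of the cycle $\{1/3,2/3\}$ of the doubling map in the Fourier decay of scaling functions is known from Cohen and Conze \cite{cc}; see also \cite[Section 7.1]{dau}. To our knowledge, the effect of this cycle on rank-based estimation has not been noticed. Our upper bound also needs a separate argument, because limit theorems such as those of \cite{rwz} require scores that are smooth or of bounded variation.

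Section 2 defines the estimators, and Section 3 states and discusses the results. Appendix A collects some tools. Appendix B proves the upper and lower bounds, Appendix C constructs the examples, and Appendix D justifies two remedies.

\section{Wavelet systems and estimation procedure}

Write $\hat\phi(\xi)=\int\phi(x)e^{-2\pi ix\xi}dx$. By a father wavelet we mean a real, bounded, compactly supported function $\phi$ with
\begin{equation}\label{prod}
\hat\phi(\xi)=\prod_{l\ge1}H(2^{-l}\xi),
\end{equation}
where the filter $H$ is a 1-periodic trigonometric polynomial with real coefficients and $H(0)=1$. It has bounded $p$-variation, $1\le p<\infty$, if the sums $\sum_i|\phi(x_i)-\phi(x_{i-1})|^p$ are bounded over all increasing sequences. This holds when $\phi$ is H\"older of order $1/p$.

Let $\phi$ and $\phi^*$ be father wavelets with biorthogonal integer translates. Coefficients are computed with $\phi$, and the estimator is expanded on $\phi^*$. In the orthonormal case, $\phi^*=\phi$. A \emph{wavelet system of degree $N$} on $[0,1]$ is a family of kernels
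$$K_j(x,u)=2^j\sum_k a_{jk}(x)b_{jk}(u),\qquad j\ge j_0\ge1,$$
that satisfies the following hypotheses for some integer $B$.
\begin{itemize}
\item[(W.1)] The index $k$ runs over a subset of $\{-B,\ldots,2^j+B\}$. The function $a_{jk}$ is the restriction to $[0,1]$ of a linear combination of the $\phi(2^j\cdot-l)$, $|l-k|\le B$, with coefficients bounded by $B$. The same holds for $b_{jk}$ and $\phi^*$. Every $k$ with $B\le k\le2^j-B$ is an index, and for these \emph{interior} indices $a_{jk}=\phi(2^j\cdot-k)$, a function supported in $(0,1)$.
\item[(W.2)] $2^j\int_0^1a_{jk}b_{jl}=\mathbb I(k=l)$, and $\int_0^1K_j(x,u)du=1$ for $0<x\le1$.
\item[(W.3)] $\int_0^1K_j(x,u)P(x)dx=P(u)$ for $0<u<1$ and all polynomials $P$ of degree at most $N$.
\end{itemize}

\begin{remark}\label{rm1}{\rm
These hypotheses hold for the Haar basis, the orthonormal bases of \cite{cdv}, and the biorthogonal spline bases of \cite{dku}. Moreover, let $\phi$ be any continuous orthonormal father wavelet whose translates reproduce polynomials of degree $N$. As in \cite{mey}, the orthogonal projection onto the span of the restrictions of the $\phi(2^j\cdot-l)$ to $[0,1]$ gives a system of degree $N$. Indeed, only the boundedly many translates near each endpoint need to be orthonormalized, and the coefficients involved do not depend on $j$.}
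\end{remark}

Consider an i.i.d.\ sample of size $n$. Let $\bU_i=(F_1(X_{i1}),\ldots,F_d(X_{id}))$, and let $\bR_i\in\{1,\ldots,n\}^d$ be the vector of coordinatewise ranks of the $i$th observation. Ties have probability zero and are excluded throughout. With $\bK_j(\bx,\bu)=\prod_{m=1}^dK_j(x_m,u_m)$, the rank-based and oracle estimators are
$$\hat c_{n,j}(\bu)=\frac1n\sum_{i=1}^n\bK_j(\bR_i/n,\bu),\qquad
\tilde c_{n,j}(\bu)=\frac1n\sum_{i=1}^n\bK_j(\bU_i,\bu).$$

For $t>0$, let $t_0$ be the largest integer strictly less than $t$. We write $c\in\mathcal C^t$ if $c$ has continuous partial derivatives up to order $t_0$ on $[0,1]^d$, and those of order $t_0$ are H\"older of order $t-t_0$. This is the class denoted by $B^t_{\infty,\infty}$ in \cite{sm}. Norms are taken over $(0,1)^d$, and $C,\kappa$ denote positive constants that may change from line to line. Put
$$v_{n,j}=\sqrt{\frac{2^{dj}\log n}{n}},\qquad J_n=\{j\ge j_0:\ 2^{dj}\le n/\log n\}.$$
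Let $c\in\mathcal C^t$ with $t\le N+1$. Bernstein's inequality for each coefficient, and Taylor's formula with (W.3), give the familiar bound
\begin{equation}\label{oracle}
\|\tilde c_{n,j}-c\|_\infty=O(v_{n,j}+2^{-jt})\quad\text{a.s., uniformly in } j\in J_n.
\end{equation}
The right side is $O(\varepsilon_n)$ when $2^j\simeq(n/\log n)^{1/(2t+d)}$.

\section{Asymptotic behaviour of the estimator}

Ranks add a third term to \eqref{oracle}. With $g_{jkl}(x)=(2^jx-k)^la_{jk}(x)$, define the \emph{lattice error}
$$A_{n,j}=\max_k\max_{0\le l\le N}\ 2^j\left|\frac1n\sum_{r=1}^ng_{jkl}(r/n)-\int_0^1g_{jkl}(x)dx\right|.$$
It depends neither on the data nor on $c$.

\begin{proposition}\label{up}
Consider a wavelet system of degree $N$ and a copula density $c\in\mathcal C^t$, $0<t\le N+1$. Then
$$\|\hat c_{n,j}-c\|_\infty=O(v_{n,j}+2^{-jt}+A_{n,j})\quad\text{a.s., uniformly in } j\in J_n.$$
If $\phi$ has bounded $p$-variation, then $A_{n,j}\le C(2^j/n)^{1/p}$ for $j\in J_n$.
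\end{proposition}
\textbf{Proof.} See Appendix B. $\square$\\

The next condition ensures that the lattice error is really incurred. Let $\langle y\rangle$ be the distance from $y$ to $\Z$, let $\beta>0$, and put $\rho=2^{-\beta}$.\\

\noindent\textit{Condition} $R(\beta)$: the father wavelet $\phi$ is continuous, and
\begin{itemize}
\item[(R.1)] $\int|\hat\phi(\xi)|(1+|\xi|)^\gamma d\xi<\infty$ for some $\gamma>0$;
\item[(R.2)] $|H(1/3)|=\rho$ and $\hat\phi(1/3)\ne0$;
\item[(R.3)] for some integer $\nu\ge1$, $H$ has a zero of order at least $\nu$ at $1/2$, and
$$\langle y\rangle^\nu\prod_{l=0}^{L-1}|H(2^ly)|\le C\rho^L\qquad\text{for all } y\in\R,\ L\ge1.$$
\end{itemize}

\begin{proposition}\label{low}
Consider a wavelet system that satisfies Condition $R(\beta)$. There are $\kappa>0$ and $j_1$, depending only on the system, such that
$$\|\hat c_{n,j}-c\|_\infty\ \ge\ \|\hat c_{n,j}-c\|_1\ \ge\ \kappa\,(2^j/n)^\beta$$
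for all $n\in\mathcal N$, all $j_1\le j\le\log_2n$, every copula density $c$ and every sample.
\end{proposition}
\textbf{Proof.} See Appendix B. $\square$

\begin{proposition}\label{ex}
(a) Let $0<\alpha<\alpha'<1$ and $N\ge0$. There is an orthonormal system of degree $N$ whose father wavelet is H\"older of order $\alpha$ and satisfies Condition $R(\beta)$ for some $\beta\in(\alpha,\alpha')$.

(b) Let $\phi^*$ be the centered cubic B-spline, and let $\phi$ be its dual of order $6$ from \cite{cdf}, with filter
$$H(y)=\cos^6(\pi y)P(\sin^2\pi y),\qquad P(s)=1+5s+15s^2+35s^3+70s^4.$$
Then $\phi$ is H\"older of order $1/8$ and satisfies Condition $R(\beta_0)$, where $\beta_0=\log_2(8192/6413)=0.3532\ldots$
\end{proposition}
\textbf{Proof.} See Appendix C. $\square$\\

We can now state the main result.

\begin{theorem}\label{main}
Let $d\ge2$, $0<t\le N+1$ and $p^*=2+(d-1)/t$.

(i) Consider a system of degree $N$ with $\phi$ of bounded $p$-variation, and a copula density $c\in\mathcal C^t$. Then, almost surely,
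$$\|\hat c_{n,j_n}-c\|_\infty=
\begin{cases}
O(\varepsilon_n)&\text{if } p\le p^* \text{ and } 2^{j_n}\simeq(n/\log n)^{1/(2t+d)},\\
O(n^{-t/(pt+1)})&\text{if } p>p^* \text{ and } 2^{j_n}\simeq n^{1/(pt+1)}.
\end{cases}$$

(ii) Let $p>p^*$ and $\epsilon>0$. There are an orthonormal system of degree $N$, with $\phi$ H\"older of order $1/p$, and a copula density $c\in\mathcal C^t$, with $1/2\le c\le3/2$, such that
$$\inf_{j\ge j_0}\|\hat c_{n,j}-c\|_\infty\ \ge\ n^{-\frac{t}{pt+1}-\epsilon}$$
for all large $n\in\mathcal N$ and every sample.

Since $t/(pt+1)<t/(2t+d)$ for $p>p^*$, bounded $p$-variation guarantees the rate $\varepsilon_n$ if and only if $p\le p^*$.
\end{theorem}
\textbf{Proof.} (i) We apply Proposition \ref{up}. In the first case,
$$2^{j_n}/n\le C(\log n/n)^{(2t+d-1)/(2t+d)}=C\varepsilon_n^{p^*},$$
so $A_{n,j_n}=O(\varepsilon_n)$. In the second case, $2^{-j_nt}$ and $(2^{j_n}/n)^{1/p}$ are both of order $n^{-t/(pt+1)}$. The term $v_{n,j_n}$ is smaller, because $pt+1-d>2t$.

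(ii) Take the system of Proposition \ref{ex}(a) with $\alpha=1/p$. Choose $\alpha'$ so close to $\alpha$ that $t\beta/(t+\beta)<t/(pt+1)+\epsilon$.

We first construct $c$. Let $\mathcal V$ be the finite-dimensional space spanned on $[0,1]^d$ by the constants and the functions $\prod_m\phi(u_m-l_m)$, $l_m\in\Z$. Consider the $C^\infty$ functions with compact support in $(0,1)^d$ and zero integral along every line parallel to an axis. They form an infinite-dimensional space, so one of them, $\Theta$, is at positive uniform distance from $\mathcal V$. Set
$$c(\bu)=1+\eta\sum_{j\ge1}2^{-jt}\Theta(2^j\bu-\mathbf 1),\qquad\mathbf 1=(1,\ldots,1).$$
The terms have disjoint supports, and their derivatives of order $t_0$ have uniformly bounded H\"older norms of order $t-t_0$. Hence $c\in\mathcal C^t$. For small $\eta>0$, it is a copula density with values in $[1/2,3/2]$.

By (W.1), the function $\bx\mapsto\hat c_{n,j}(2^{-j}(\bx+\mathbf 1))$ belongs to $\mathcal V$. Therefore
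\begin{equation}\label{bias}
\|\hat c_{n,j}-c\|_\infty\ge\kappa2^{-jt}\qquad\text{for all } j\ge j_0 .
\end{equation}
This settles the levels $j<j_1$. For $j_1\le j\le\log_2n$, \eqref{bias} and Proposition \ref{low} give
$$\|\hat c_{n,j}-c\|_\infty\ge\kappa\max\{2^{-jt},(2^j/n)^\beta\}\ge\kappa\,n^{-t\beta/(t+\beta)}.$$
Finally, if $2^j>n$, then $\hat c_{n,j}$ vanishes outside a set of measure at most $Cn2^{-dj}\le C/n$. Its error is then at least $1/2$ for large $n$. $\square$\\

For the spline example, the failure at the usual level occurs for every density in the class, including the independence density.

\begin{theorem}\label{spline}
Consider a system of degree $3$ built on the pair of Proposition \ref{ex}(b), such as that of \cite{dku}. Let $1.21(d-1)\le t\le4$ and $2^{j_n}\simeq(n/\log n)^{1/(2t+d)}$. There is $\eta>0$ such that, for every copula density $c\in\mathcal C^t$,
$$\|\tilde c_{n,j_n}-c\|_\infty=O(\varepsilon_n)\ \text{ a.s.},\qquad\text{whereas}\qquad\|\hat c_{n,j_n}-c\|_1\ge n^\eta\varepsilon_n$$
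for all large $n\in\mathcal N$ and every sample.
\end{theorem}
\textbf{Proof.} The first assertion is \eqref{oracle}. Up to a logarithmic factor, the lower bound of Proposition \ref{low} is $n^{-\beta_0(2t+d-1)/(2t+d)}$. We have $\beta_0(2t+d-1)<t$, because $\beta_0/(1-2\beta_0)<1.21$. $\square$\\

The loss is caused by evaluating the kernel at lattice points, and not by a lack of information in the ranks. To see this, define
$$\bar c_{n,j}(\bu)=\frac1n\sum_{i=1}^n\int_{[0,1]^d}\bK_j\Big(\frac{\bR_i-\mathbf w}{n},\bu\Big)d\mathbf w .$$
This is the wavelet projection of the density of the empirical multilinear, or checkerboard, copula \cite{gnr}.

\begin{proposition}\label{cure}
Consider a system of degree $N$ and a copula density $c\in\mathcal C^t$, $0<t\le N+1$.

(a) The estimator $\bar c_{n,j}$ satisfies the oracle bound \eqref{oracle}.

(b) Suppose that $\phi$ is continuous and satisfies (R.1). Then $\hat c_{n,j}$ satisfies \eqref{oracle} as $n\to\infty$ outside a set $\mathcal E$ that depends only on the system and on $d$. For every $\epsilon>0$, this set has $O(M^{1/2+\epsilon})$ elements below $M$.
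\end{proposition}
\textbf{Proof.} See Appendix D. $\square$

\begin{remark}{\rm
Theorem 3.1 of \cite{sm} bounds the contribution of the ranks by $o(1)$, which does not by itself give a rate. Theorem \ref{main}(i) with $p=1$ supplies the rate announced there. Since $p^*>2$, it also covers two wavelets without a bounded derivative: the Haar wavelet ($p=1$), and the Daubechies wavelet with two vanishing moments, which is H\"older of order $0.55$ \cite[Chapter 7]{dau}. As $p^*\to2$ when $t\to\infty$, the value $p=2$ is the largest that works for all $t$.}
\end{remark}

\begin{remark}{\rm
Vanishing moments give no protection. In Proposition \ref{ex}(a), $N$ may be arbitrarily large and $\beta$ arbitrarily small. For a smooth $c$, the oracle exponent is then as close to $1/2$ as we wish, while the rank-based exponent is as close to $0$ as we wish at all levels $j_1\le j\le\log_2n$. Proposition \ref{low} holds in $L_1$, so it also applies to the quadratic loss of \cite{gmt,aut}.}
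\end{remark}

\begin{remark}{\rm
Proposition \ref{cure}(b) applies to all our examples. For large $n\in\mathcal N$, discarding a suitable number of observations, at most $n^{1/2+\epsilon}$, therefore reduces the errors in Theorems \ref{main}(ii) and \ref{spline} to $O(\varepsilon_n)$.}
\end{remark}

\section*{Appendix A: Useful results}

Besides the inequalities of Hoeffding and Bernstein, we use the following facts.\\

\noindent\textbf{Dvoretzky--Kiefer--Wolfowitz inequality \cite{mas}.} The empirical distribution function $G_n$ of $n$ independent uniform variables satisfies $\Pb(\sup_u|G_n(u)-u|>x)\le2e^{-2nx^2}$.\\

\noindent\textbf{Freedman's inequality \cite{fre}.} Let $S$ be a sum of martingale differences bounded by $2$, and let $V$ be the sum of their conditional variances. Then $\Pb(|S|\ge x,\ V\le v)\le2\exp\{-x^2/(2v+4x)\}$.\\

\noindent\textbf{Orthonormal filters \cite[Chapters 5 and 6]{dau}.} Let $Q$ be a polynomial, positive on $[0,1)$, with $Q(0)=1$ and $Q(s)+Q(1-s)=1$. There is a filter $H$ with $|H(y)|^2=Q(\sin^2\pi y)$, and \eqref{prod} defines a compactly supported $\phi\in L_2(\R)$ with orthonormal integer translates. If $Q$ has a zero of order at least $N+1$ at $1$, then so has $H$ at $1/2$, and the translates of $\phi$ reproduce polynomials of degree $N$.\\

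The next lemma is a form of the transfer operator method for the regularity of scaling functions; see \cite[Section 7.1]{dau}.\\

\noindent\textbf{Lemma A.1.} \textit{Let $H$ be a filter and define $\hat\phi$ by \eqref{prod}. Let $f\ge0$ be measurable, bounded, 1-periodic, and bounded away from zero on $\{1/4\le|y|\le1/2\}$. Suppose that, for some $\theta<1$ and all $x$,
$$Tf(x):=|H(\tfrac x2)|f(\tfrac x2)+|H(\tfrac{x+1}2)|f(\tfrac{x+1}2)\le\theta f(x).$$
Then, for $0<\gamma<\min\{1,\log_2(1/\theta)\}$, (R.1) holds and $\phi$ is H\"older of order $\gamma$.}\\
\textbf{Proof.} For 1-periodic $g$ we have $\int_0^1g\,Tf=2\int_0^1g(2y)|H(y)|f(y)dy$. Iterating this identity, we get
\begin{align*}
\int_{2^{L-2}\le|\xi|\le2^{L-1}}|\hat\phi(\xi)|d\xi
&=2^L\int_{1/4\le|y|\le1/2}|\hat\phi(y)|\prod_{l=0}^{L-1}|H(2^ly)|dy\\
&\le C\int_0^1T^Lf\le C\theta^L .
\end{align*}
Summing over $L$ gives (R.1), and Fourier inversion gives the H\"older property. $\square$\\

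\noindent\textbf{Lemma A.2.} \textit{Assume (R.1), and put $\Psi_l(z)=\sup_{|w-z|\le1}|\hat\phi^{(l)}(w)|$. Then $\sum_{z\in\Z}(1+|z|)^\gamma\Psi_l(z)<\infty$ for every $l\ge0$.}\\
\textbf{Proof.} Let $\chi$ be smooth, compactly supported, and equal to one on the support of $\phi$. Then $\hat\phi^{(l)}=\hat\phi*\hat\chi^{(l)}$, so $\Psi_l(z)\le C\int|\hat\phi(\xi)|(1+|z-\xi|)^{-\gamma-2}d\xi$. Multiply by $(1+|z|)^\gamma\le(1+|\xi|)^\gamma(1+|z-\xi|)^\gamma$ and sum over $z$. $\square$

\section*{Appendix B: Proof of Propositions \ref{up} and \ref{low}}

\subsection*{UPPER BOUND}

Put $\delta=\sqrt{\log n/n}$. We say that a bound holds \emph{with high probability} (w.h.p.) if, for every $\lambda>0$, it holds with probability at least $1-Cn^{-\lambda}$, with all constants depending only on $\lambda$ and $c$. Polynomially many such bounds hold simultaneously w.h.p. The following lemma requires no regularity of the scores.\\

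\noindent\textbf{Lemma B.1.} \textit{Let $d\ge1$, and let $c$ be a copula density that is H\"older of order $\tau\in(0,1]$. Let $\delta\le h\le1$ and $nh^d\ge\log n$. Let $a:\{1,\ldots,n\}^d\to[-1,1]$ vanish outside a box $\mathcal B_1\times\cdots\times\mathcal B_d$, where each $\mathcal B_m$ consists of at most $nh$ consecutive integers. Put
$$S=\sum_{i=1}^na(\bR_i),\quad\mu=n^{1-d}\sum_{\br}a(\br)c(\br/n),\quad\Delta=\sqrt{nh^d\log n}+nh^d\delta^\tau .$$
Then $|S-\mu|\le C\Delta$ w.h.p.}\\
\textbf{Proof.} We may assume that $n$ is large. A prime on a vector means that its first coordinate is deleted. Let $W=\{i:\bR_i'\in\mathcal B_2\times\cdots\times\mathcal B_d\}$. The Dvoretzky--Kiefer--Wolfowitz inequality, followed by Bernstein's inequality and $\delta\le h$, gives w.h.p.
\begin{equation}\label{count}
\max_i|\bR_i/n-\bU_i|\le C\delta,\quad\#\{i:a(\bR_i)\ne0\}\le Cnh^d,\quad|W|\le Cnh^{d-1}.
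\end{equation}

\textbf{Step 1: densities bounded away from zero.} We use induction on $d$. For $d=1$ we have $S=\mu$. Let $d\ge2$. Split $a$ into two parts according to the first rank, and reflect the first coordinate for the upper part. The reflection moves the argument of $c$ by $1/n$, which changes $\mu$ by $O(\Delta)$. We may thus assume that $\mathcal B_1\subset[1,(n+1)/2]$.

Let $g$ be the density of $\bU_i'$, and let $f(x|\mathbf y)=c(x,\mathbf y)/g(\mathbf y)$. Both functions are $\tau$-H\"older and bounded away from zero. Put $\mathcal Y=\sigma(\bU_1',\ldots,\bU_n')$ and
$$f_i=f(\cdot|\bU_i'),\qquad w_i(r)=a(r,\bR_i'),\qquad Z_i(x)=\frac{f_i(x)\,\mathbb I(U_{i1}\ge x)}{\int_x^1f_i}.$$
The set $W$ and the weights $w_i(r)$ are $\mathcal Y$-measurable, and $w_i=0$ for $i\notin W$. For $x\le3/4$ we have $0\le Z_i(x)\le C$, $\E[Z_i(x)|\mathcal Y]=f_i(x)$ and $\E Z_i(x)=1$.

Let $V_1<\cdots<V_n$ be the ordered first coordinates, and let $D_r$ be the index with $U_{D_r1}=V_r$. Given $\mathcal Y$, the joint density of $(D_l,V_l)_{l\le r}$ is
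$$\prod_{l\le r}f_{D_l}(V_l)\prod_{i\notin\{D_1,\ldots,D_r\}}\int_{V_r}^1f_i .$$
Let $\mathcal F_{r-1}=\sigma(\mathcal Y,D_1,\ldots,D_{r-1},V_1,\ldots,V_r)$. As in Cox's partial likelihood \cite{cox}, it follows that
$$\pi_{ri}:=\Pb(D_r=i|\mathcal F_{r-1})=\frac{Z_i(V_r)}{\sum_lZ_l(V_r)}.$$

Fix $l$ and $r$. Given $\mathcal Y$ and $U_{l1}=x\le3/4$, the variables $Z_i(x)$, $i\ne l$, are independent with means $f_i(x)$. Given only $U_{l1}=x$, they are independent with mean one. Hoeffding's inequality therefore gives w.h.p., at $x=U_{l1}$ when $U_{l1}\le3/4$,
$$\sum_iw_i(r)\big(Z_i(x)-f_i(x)\big)=O\big(\sqrt{|W|\log n}\big),\qquad\sum_iZ_i(x)=n(1+O(\delta)).$$
By \eqref{count} and a union bound over $l$ and $r$, these estimates hold at $x=V_r$ for all $r\in\mathcal B_1$. Since $|W|\delta\le\sqrt{|W|\log n}$, we obtain
\begin{equation}\label{comp}
\sum_iw_i(r)\pi_{ri}=\frac1n\sum_iw_i(r)f_i(V_r)+O\Big(\frac{\sqrt{|W|\log n}}{n}\Big),\qquad\sum_{i\in W}\pi_{ri}\le\frac{C|W|}{n}.
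\end{equation}

Now $S=\sum_{r\in\mathcal B_1}w_{D_r}(r)$, and the variables $w_{D_r}(r)-\sum_iw_i(r)\pi_{ri}$ are martingale differences bounded by $2$. By \eqref{count} and \eqref{comp}, their conditional variances sum to at most $Cnh^d$ w.h.p. Freedman's inequality bounds their sum by $C\sqrt{nh^d\log n}$ w.h.p. The remainders in \eqref{comp} add up to $O(h\sqrt{|W|\log n})=O(\Delta)$. Replacing $f_i(V_r)$ by $f(r/n|\bR_i'/n)$ costs $O(h|W|\delta^\tau)=O(\Delta)$. Hence, w.h.p.,
$$S=\sum_ib(\bR_i')+O(\Delta),\qquad b(\mathbf s)=\frac1n\sum_ra(r,\mathbf s)f(r/n|\mathbf s/n).$$
We have $|b|\le Ch$. The induction hypothesis, applied to $g$ and $b/(Ch)$, gives
$$\sum_ib(\bR_i')=n^{2-d}\sum_{\mathbf s}b(\mathbf s)g(\mathbf s/n)+O(\Delta)=\mu+O(\Delta)\quad\text{w.h.p.}$$

\textbf{Step 2: densities that may vanish.} The margins are uniform, so $c$ is positive somewhere on each section $\{u_m=x\}$. By compactness, there are finitely many product densities $\psi_l=\psi_{l1}\otimes\cdots\otimes\psi_{ld}$, $1\le l\le\ell$, with Lipschitz factors, such that $\psi_l\le Cc$ and each $\bar\psi_m=\ell^{-1}\sum_l\psi_{lm}$ is positive on $[0,1]$. Put $\bar\psi=\ell^{-1}\sum_l\psi_l$, and choose $\eta\in(0,1)$ with $\eta\bar\psi\le c$.

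Generate each observation by first drawing its type:
\begin{itemize}
\item type I, with probability $1/2$, has density $c$;
\item type II, with probability $(1-\eta)/2$, has density $(c-\eta\bar\psi)/(1-\eta)$;
\item type III, with probability $\eta/2$, receives a uniform label $l$ and has density $\psi_l$.
\end{itemize}
Call this law $\Pb$. The observations have density $c$, and the indicators of type I are fair coins independent of them. Let $S_{\rm I}$ be the sum of $a(\bR_i)$ over observations of type I, with ranks computed in the whole sample. By Hoeffding's inequality and \eqref{count}, $S=2S_{\rm I}+O(\Delta)$ w.h.p.

Let $\Pb^*$ be the law obtained when each coordinate of a type III observation receives its own independent label. The observations then have density
$$c^*=c+\tfrac\eta2\big(\bar\psi_1\otimes\cdots\otimes\bar\psi_d-\bar\psi\big),$$
which is a $\tau$-H\"older copula density bounded away from zero. Given the observations, the types are independent, and type I has probability $q(\bU_i)$, where $q=c/(2c^*)$ is $\tau$-H\"older. Use Hoeffding's inequality and \eqref{count}, and then Step 1 with the scores $a(\br)q(\br/n)$. This gives
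\begin{equation}\label{half}
S_{\rm I}=\sum_ia(\bR_i)q(\bR_i/n)+O(\Delta)=\mu/2+O(\Delta)\quad\text{w.h.p.\ under }\Pb^*.
\end{equation}

It remains to transfer the bound $S_{\rm I}=\mu/2+O(\Delta)$ to $\Pb$. Let $\Omega$ be an event determined by $S_{\rm I}$, and condition on the types. The type III observations affect $S_{\rm I}$ only through the $d$ unordered sets of their coordinates. Given the labels, the joint law of these sets depends only on the label counts in each coordinate. Under $\Pb$, the $d$ count vectors are equal and have a multinomial law $\pi$. Under $\Pb^*$, they are independent, each with law $\pi$. Let $e(\mathbf n)$ be the conditional probability of $\Omega$ when all count vectors equal $\mathbf n$. Then
$$\Pb(\Omega|\text{types})=\sum_{\mathbf n}\pi(\mathbf n)e(\mathbf n),\qquad
\Pb^*(\Omega|\text{types})\ge\pi(\mathbf n)^de(\mathbf n)\ge\big(\pi(\mathbf n)e(\mathbf n)\big)^d$$
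for each $\mathbf n$. There are at most $(n+1)^\ell$ count vectors, so Jensen's inequality yields
$$\Pb(\Omega)\le(n+1)^\ell\,\Pb^*(\Omega)^{1/d}.$$
The exponent $\lambda$ in \eqref{half} is arbitrary. Hence $S_{\rm I}=\mu/2+O(\Delta)$ w.h.p.\ under $\Pb$ as well. $\square$\\

\noindent\textbf{Proof of Proposition \ref{up}.} Put $\tau=\min(t,1)$. For $j\in J_n$ we have $\delta\le2^{-j}$, because $d\ge2$. Therefore $\delta^\tau\le v_{n,j}+2^{-jt}$.

Apply Lemma B.1, with $h=\min(1,C2^{-j})$, to a constant multiple of each score $\prod_ma_{jk_m}(r_m/n)$. There are $O(n)$ such scores over all $j\in J_n$, and $\sum_k|b_{jk}|\le C$. By the Borel--Cantelli lemma, almost surely and uniformly in $j\in J_n$ and $\bu$,
\begin{equation}\label{lat}
\hat c_{n,j}(\bu)=n^{-d}\sum_{\br}\bK_j(\br/n,\bu)c(\br/n)+O(v_{n,j}+2^{-jt}).
\end{equation}

The kernel $K_j(x,u)$ vanishes unless $|x-u|\le C2^{-j}$, and $n^{-1}\sum_r|K_j(r/n,u)|\le C$. We may therefore replace $c$ in \eqref{lat} by its Taylor polynomial of degree $t_0\le N$ at $\bu$, with an error $O(2^{-jt})$. Expanding $(x-u)^l$ in powers of $2^jx-k$ and using (W.3), we find
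$$\frac1n\sum_rK_j(r/n,u)(r/n-u)^l=\mathbb I(l=0)+O(A_{n,j}),\qquad0\le l\le N.$$
Since $A_{n,j}\le C$, multiplying these relations over the coordinates shows that the sum in \eqref{lat} equals $c(\bu)+O(2^{-jt}+A_{n,j})$.

Finally, suppose that $\phi$ has bounded $p$-variation. Then the $g_{jkl}$ have uniformly bounded $p$-variation. At most $Cn2^{-j}$ cells $[(r-1)/n,r/n]$ meet the support of $g_{jkl}$. By H\"older's inequality, its oscillations over these cells sum to at most $C(n2^{-j})^{1-1/p}$. Hence $A_{n,j}\le C(2^j/n)^{1/p}$. $\square$

\subsection*{LOWER BOUND}

\textbf{Proof of Proposition \ref{low}.} For $k\in\Z$, put
$$e_k=\frac{2^j}{n}\sum_{r\in\Z}\phi(2^jr/n-k)-1.$$
The first ranks form a permutation of $1,\ldots,n$. By (W.2), the first margin of $\hat c_{n,j}$ is therefore $n^{-1}\sum_{r=1}^nK_j(r/n,u_1)$, whatever the sample. The first margin of $c$ is $1$. Using (W.2) again, for interior $k$,
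$$e_k=2^j\int\phi(2^ju_1-k)\,(\hat c_{n,j}-c)(\bu)\,d\bu .$$
Since $\sum_k|\phi(\cdot-k)|$ is bounded, it follows that
\begin{equation}\label{marg}
2^{-j}\sum_{k\ \rm interior}|e_k|\le C\|\hat c_{n,j}-c\|_1 .
\end{equation}
With $\xi=n2^{-j}$, Poisson's summation formula gives
\begin{equation}\label{pois}
e_k=\sum_{z\ne0}\hat\phi(z\xi)\,e^{-2\pi izkn/2^j}.
\end{equation}
The formula applies because $\phi$ is continuous and compactly supported, and the series converges absolutely by Lemma A.2.

Let $n=(4^s-1)/3$ and $2^j\le n$. Then $\xi=2^Ly$, with $L=2s-j\ge2$ and $y=(1-4^{-s})/3\in[1/4,1/3]$. By \eqref{prod},
\begin{equation}\label{fact}
|\hat\phi(z\xi)|=|\hat\phi(zy)|\prod_{l=0}^{L-1}|H(2^lzy)|.
\end{equation}

\textbf{The term $z=1$.} We have $2^l/3\equiv\pm1/3$ modulo $1$, so $|H(2^l/3)|=\rho$. Moreover, $\sum_{l<L}|2^ly-2^l/3|\le2^{-j}$. Since $H$ and $\hat\phi$ are Lipschitz, (R.2) and \eqref{fact} give
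$$|\hat\phi(\xi)|=|\hat\phi(1/3)|\,\rho^L\big(1+O(2^{-j})\big).$$

\textbf{The other terms.} Suppose that $|zy|>1/2$, and let $z'\ne0$ be an integer nearest to $zy$. By \eqref{prod} and (R.3), $\hat\phi$ has a zero of order at least $\nu$ at $z'$. Hence $|\hat\phi(zy)|\le\langle zy\rangle^\nu\Psi_\nu(z')$, and \eqref{fact} and (R.3) give
$$|\hat\phi(z\xi)|\le C\rho^L\Psi_\nu(z').$$
Each $z'$ arises from at most five values of $z$. For the remaining $z\ne0$, of which there are at most four, we have $\langle zy\rangle\ge1/4$ and so $|\hat\phi(z\xi)|\le C\rho^L$. Lemma A.2 now yields
$$\max_k|e_k|\le C\rho^L,\qquad\sum_{|z|\ge2^j-1}|\hat\phi(z\xi)|\le\eta_j\rho^L,$$
where $\eta_j\to0$ as $j\to\infty$ and does not depend on $n$.

\textbf{Conclusion.} Since $n$ is odd, \eqref{pois} implies
$$2^{-j}\sum_{k=1}^{2^j}e_k\,e^{2\pi ikn/2^j}=\sum_{z\equiv1\ ({\rm mod}\ 2^j)}\hat\phi(z\xi).$$
At most $2B$ of these $k$ are not interior. Therefore
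$$2^{-j}\sum_{k\ \rm interior}|e_k|\ge\big(|\hat\phi(1/3)|-\eta_j-C2^{-j}\big)\rho^L\ge\tfrac12|\hat\phi(1/3)|\rho^L$$
for $j\ge j_1$. We conclude by \eqref{marg}, since $\rho^L=(y/\xi)^\beta\ge4^{-\beta}(2^j/n)^\beta$. $\square$

\section*{Appendix C: Proof of Proposition \ref{ex}}

\subsection*{THE ORTHONORMAL WAVELETS}

We start from an almost ideal low-pass filter and open a narrow pass band around $\pm1/3$. We then approximate it by Bernstein polynomials, a device used for filter design in \cite{ca}.

Fix $2^{-\alpha'}<\rho_0<\theta<2^{-\alpha}$, so that $\rho_0>1/2$. Put
$$I=[0.30,0.36],\qquad I'=[0.45,0.50],\qquad E=I\cup I'.$$
Choose a Lipschitz function $G:[0,1]\to[0,1]$ with $G(s)+G(1-s)=1$, $G(3/4)=\rho_0^2$, and
$$G(\cos^2(\pi x/2))=0\qquad\text{for } x\in[0,1/2]\setminus E.$$
A piecewise linear choice is possible, since $s=3/4$ and $s=1/2$ correspond to $x=1/3\in I$ and $x=1/2\in I'$. Let
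$$Q(s)=\sum_{i=0}^MG(i/M)\binom Mi s^i(1-s)^{M-i}.$$
Then $Q(0)=1$, $Q(s)+Q(1-s)=1$ and $Q>0$ on $[0,1)$. As $G$ vanishes near $1$, the order of the zero of $Q$ at $1$ exceeds $N$ for large $M$. Let $H$ and $\phi$ be the associated filter and orthonormal function from Appendix A.

For $0\le x\le1/2$, put $\sigma(x)=(1-x)/2$ and
$$q(x)=|H(\sigma(x))|=Q(\cos^2(\pi x/2))^{1/2},\qquad\rho=q(1/3)=|H(1/3)|.$$

\textbf{Checking (R.2).} We have $\rho\to\rho_0$ as $M\to\infty$. So $\beta=\log_2(1/\rho)$ lies in $(\alpha,\alpha')$ for large $M$. Also $\hat\phi(1/3)\ne0$, because $H$ has no zero in $(-1/2,1/2)$.\\

\textbf{Checking (R.1) and (R.3).} We need two bounds on $q$. First, Bernstein approximation does not increase Lipschitz constants. So $q^2$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $M$. As $\rho>1/2$, this gives
\begin{equation}\label{q1}
q(x)\le\rho\,e^{2\Lambda|x-1/3|}.
\end{equation}
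Second, $G_1(s)=G(s)/(1-s)$ extends continuously to $[0,1]$, and
$$\frac{Q(s)}{1-s}=\sum_{i=0}^{M-1}G_1(i/M)\binom{M-1}{i}s^i(1-s)^{M-1-i}\longrightarrow G_1(s)$$
uniformly. Hence there are $\epsilon_M\to0$ such that
\begin{equation}\label{q2}
q(x)\le\epsilon_Mx\qquad\text{on } [0,1/2]\setminus E.
\end{equation}

Let $D=1/(\theta-\rho_0)>2$. Define an even 1-periodic function by
$$f(x)=De^{4\Lambda|x-1/3|}\ \text{ on } E,\qquad f(x)=x\ \text{ on } [0,1/2]\setminus E.$$
For $x\in[0,1/2]$, the two terms of $Tf(x)$ in Lemma A.1 are
$$T_1=|H(x/2)|f(x/2)\le x/2,\qquad T_2=q(x)f(\sigma(x)).$$
There are three cases.
\begin{itemize}
\item If $x\in I$, then $\sigma(x)\in I$ and $|\sigma(x)-1/3|=|x-1/3|/2$. By \eqref{q1}, $T_2\le\rho f(x)$. Also $T_1\le1/4\le(\theta-\rho_0)f(x)/4$.
\item If $x\in I'$, then $\sigma(x)\notin E$, so $T_1+T_2\le1\le f(x)/2$.
\item If $x\notin E$, then $T_1\le f(x)/2$, and $T_2\le\epsilon_MDe^{4\Lambda}f(x)$ by \eqref{q2}.
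\end{itemize}
For large $M$ we thus have, in all cases,
$$T_1+T_2\le\theta f(x),\qquad\max(T_1,T_2)\le\rho f(x).$$
By the first inequality and Lemma A.1, (R.1) holds and $\phi$ is H\"older of order $\alpha$. By symmetry and periodicity, the second says that $|H(y)|f(y)\le\rho f(2y)$ for all $y$. Iterating it and using $\langle y\rangle\le f(y)\le C$ gives (R.3) with $\nu=1$. Remark \ref{rm1} provides the system on $[0,1]$. $\square$

\subsection*{THE SPLINE WAVELET}

\textbf{Checking (R.1).} Take $f(y)=\sin^6(\pi y)(9-5\sin^2\pi y)$. Put $s=\sin^2(\pi x/2)$ and $w=s(1-s)=\frac14\sin^2\pi x$. Then
\begin{align*}
Tf(x)&=2^{-6}\sin^6(\pi x)\,\big[P(s)(9-5s)+P(1-s)(4+5s)\big]\\
&=2^{-6}\sin^6(\pi x)\,\big[513-1010w-840w^2\big].
\end{align*}
The last bracket is at most $58(9-20w)$, because the difference $9-150w+840w^2$ has negative discriminant. So $Tf\le\frac{29}{32}f$. As $\log_2(32/29)>1/8$, Lemma A.1 gives (R.1) and the H\"older property.\\

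\noindent\textbf{Checking (R.2).} We have $H(1/3)=2^{-6}P(3/4)=6413/8192=:\rho$. Also $H>0$ on $(-1/2,1/2)$, so $\hat\phi(1/3)>0$.\\

\noindent\textbf{Checking (R.3).} We use the inequalities of Cohen and Conze \cite{cc}:
$$P(s)\le P(\tfrac34)\ \text{ on } [0,\tfrac34],\qquad P(s)P(4s(1-s))\le P(\tfrac34)^2\ \text{ on } [\tfrac34,1].$$
They are easy to verify for our $P$. The first is clear. For the second, note that $P'/P\le16/3$ on $[3/4,1]$, while
$$P'(z)-3P(z)=2+15z+60z^2+175z^3-210z^4>0\qquad\text{on } [0,3/4].$$
The logarithmic derivative of $P(s)P(4s(1-s))$ on $[3/4,1]$ is therefore at most $16/3-6<0$.

Put $s_l=\sin^2(2^l\pi y)$, so that $s_{l+1}=4s_l(1-s_l)$. Read the product $\prod_{l<L}P(s_l)$ from left to right, and pair a factor with its successor whenever $s_l>3/4$. This bounds the product by $P(1)P(3/4)^L$. Hence
$$\sin^6(\pi y)\prod_{l<L}H(2^ly)=2^{-6L}\sin^6(2^L\pi y)\prod_{l<L}P(s_l)\le P(1)\rho^L,$$
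which gives (R.3) with $\nu=6$. $\square$

\section*{Appendix D: Proof of Proposition \ref{cure}}

(a) Argue as for \eqref{lat}, with $a_{jk}(r/n)$ replaced by $n\int_{(r-1)/n}^{r/n}a_{jk}$. The centering term becomes $\int\bK_j(\bx,\bu)\,c(\lceil n\bx\rceil/n)\,d\bx$, where the ceiling is taken coordinatewise. By (W.3) and Taylor's formula, it equals $c(\bu)+O(2^{-jt}+n^{-\tau})$. Finally, $n^{-\tau}\le\delta^\tau\le v_{n,j}+2^{-jt}$.\\

\noindent(b) Let $\mathcal E$ be the set of $n\ge3$ such that $A_{n,j}>2^j/\sqrt n$ for some $j\in J_n$. For the other $n\ge3$ we have $A_{n,j}\le v_{n,j}$ on $J_n$, and Proposition \ref{up} gives the bound. It remains to count $\mathcal E$.

By (W.1), each $g_{jkl}$ is a combination, with bounded coefficients, of boundedly many functions $g(2^j\cdot-k')$, where $g(x)=x^{l'}\phi(x)$ and $l'\le N$. All of them are supported in $(-\omega/2,\omega/2)$ for a fixed $\omega>2$. Expand them in Fourier series of period $\omega$. The coefficient of $e^{2\pi i\zeta x}$, $\zeta\in\omega^{-1}\Z$, has modulus
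$$\Gamma_\zeta=(\omega2^j)^{-1}|\hat g(2^{-j}\zeta)|,$$
whatever $k'$. By Lemma A.2, $\sum_\zeta\Gamma_\zeta(1+2^{-j}|\zeta|)^\gamma\le C$.

Let $d_n(\zeta)\le n$ be the distance from $\zeta$ to $n\Z\setminus\{0\}$. Summing a geometric series gives
$$\Big|\frac1n\sum_{r=1}^ne^{2\pi i\zeta r/n}-\int_0^1e^{2\pi i\zeta x}dx\Big|\le\frac{C}{1+d_n(\zeta)}.$$
Indeed, the difference is $O(1/n)$ when $|\zeta|<n/2$, and otherwise each term satisfies the bound separately.

Let $0<\epsilon\le\gamma$. A nonzero integer $z$ has $O(|z|^\epsilon)$ divisors. So, for $2^j\le M$,
$$\sum_{n\le M}\frac1{1+d_n(\zeta)}\le C\sum_{|z-\zeta|\le M}\frac{|z|^\epsilon}{1+|z-\zeta|}\le CM^\epsilon(1+2^{-j}|\zeta|)^\gamma\log M.$$
Multiplying by $\Gamma_\zeta$ and summing over $\zeta$, we obtain $\sum_{n\le M}A_{n,j}\le C2^jM^\epsilon\log M$. Hence at most $CM^{1/2+\epsilon}\log M$ integers $n\le M$ satisfy $A_{n,j}>2^j/\sqrt n$. There are at most $\log_2M$ levels to consider, and $\epsilon$ is arbitrarily small. $\square$

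\begin{thebibliography}{99}
\bibitem{aut} F. Autin, E. Le Pennec and K. Tribouley (2010). Thresholding methods to estimate copula density. \textit{J. Multivariate Anal.} 101, 200--222.
\bibitem{ca} H. Caglar and A. N. Akansu (1993). A generalized parametric PR-QMF design technique based on Bernstein polynomial approximation. \textit{IEEE Trans. Signal Process.} 41, 2314--2321.
\bibitem{cc} A. Cohen and J.-P. Conze (1992). R\'egularit\'e des bases d'ondelettes et mesures ergodiques. \textit{Rev. Mat. Iberoamericana} 8, 351--365.
\bibitem{cdf} A. Cohen, I. Daubechies and J.-C. Feauveau (1992). Biorthogonal bases of compactly supported wavelets. \textit{Comm. Pure Appl. Math.} 45, 485--560.
\bibitem{cdv} A. Cohen, I. Daubechies and P. Vial (1993). Wavelets on the interval and fast wavelet transforms. \textit{Appl. Comput. Harmon. Anal.} 1, 54--81.
\bibitem{cox} D. R. Cox (1975). Partial likelihood. \textit{Biometrika} 62, 269--276.
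\bibitem{dku} W. Dahmen, A. Kunoth and K. Urban (1999). Biorthogonal spline wavelets on the interval: stability and moment conditions. \textit{Appl. Comput. Harmon. Anal.} 6, 132--196.
\bibitem{dau} I. Daubechies (1992). \textit{Ten Lectures on Wavelets}. SIAM, Philadelphia.
\bibitem{fre} D. A. Freedman (1975). On tail probabilities for martingales. \textit{Ann. Probab.} 3, 100--118.
\bibitem{gmt} C. Genest, E. Masiello and K. Tribouley (2009). Estimating copula densities through wavelets. \textit{Insurance Math. Econom.} 44, 170--181.
\bibitem{gnr} C. Genest, J. G. Ne\v{s}lehov\'a and B. R\'emillard (2017). Asymptotic behavior of the empirical multilinear copula process under broad conditions. \textit{J. Multivariate Anal.} 159, 82--110.
\bibitem{gn} E. Gin\'e and R. Nickl (2009). Uniform limit theorems for wavelet density estimators. \textit{Ann. Probab.} 37, 1605--1646.
\bibitem{hoe} W. Hoeffding (1973). On the centering of a simple linear rank statistic. \textit{Ann. Statist.} 1, 54--66.
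\bibitem{mas} P. Massart (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textit{Ann. Probab.} 18, 1269--1283.
\bibitem{mey} Y. Meyer (1991). Ondelettes sur l'intervalle. \textit{Rev. Mat. Iberoamericana} 7, 115--133.
\bibitem{rwz} D. Radulovi\'c, M. Wegkamp and Y. Zhao (2017). Weak convergence of empirical copula processes indexed by functions. \textit{Bernoulli} 23, 3346--3384.
\bibitem{sm} C. T. Seck and S. Mamane (2023). Strong uniform convergence rates of the linear wavelet estimator of a multivariate copula density. arXiv:2303.05627.
\end{thebibliography}

\end{document}
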